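# THE HYBRID GRADIENT AND INFIMUM GAPS IN OPTIMAL IMPULSIVE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle of Silva and Vinter, for systems driven by a nonnegative scalar measure, replaces the state derivative of the impulse coefficient by a larger "hybrid" gradient. For minimizers this enlargement is easily removed. We show that it cannot be removed when the principle is used to exclude a gap between the impulsive and the conventional infimum. A problem is constructed, with Lipschitz, everywhere differentiable dynamics and a semialgebraic endpoint set, which has a gap although its unique minimizer is normal for the classical costate equation. The minimizer is still normal if one uses the convexified hybrid gradient, contracted toward the derivative by any factor less than one. Conversely, for any closed endpoint set, normality excludes a gap if the convexified hybrid gradient is used at the atoms of the measure only. Here the dynamics are assumed Lipschitz and continuously differentiable in the state, with an integrable bound on the drift. The drift may be measurable, and the impulse coefficient merely continuous, in time.

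**Key words.** impulsive control, maximum principle, hybrid gradient, normality, infimum gap

**AMS subject classifications.** 49N25, 49K15, 49J52

## 1. Introduction

We examine how far the necessary conditions of Silva and Vinter [10] can be sharpened for the problem

$$
(P)\quad
\begin{cases}
\text{Minimize } h(x(0),x(1))\ \text{ subject to}\\
dx(t)=f(t,x(t),u(t))\,dt+g(t,x(t))\,\mu(dt),\quad t\in[0,1],\\
u(t)\in U_t\ \text{a.e.},\qquad \mu\ge 0,\qquad (x(0),x(1))\in C.
\end{cases}
$$

The state lies in $\mathbb R^n$, $U_t$ is the section at $t$ of a set $U\subset[0,1]\times\mathbb R^d$, and $\mu$ is a finite Borel measure. Trajectories are the robust solutions of [2], [10], recalled in section 2. A process $(x,u,\mu)$ is *feasible* if its endpoints lie in $C$, and *conventional* if $\mu$ is absolutely continuous. There is an *infimum gap* if the infimum over feasible processes is less than that over feasible conventional processes.

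The proof in [10] approximates $\mu$ by conventional controls. These act at times near those charged by $\mu$, and so the limiting costate inclusion involves the *hybrid gradient* of $g$. When each $g(t,\cdot)$ is continuously differentiable, this is the set

$$
\bar\partial_xg(t,x):=\{\lim_i g_x(t_i,x_i):(t_i,x_i)\to(t,x)\}.
$$

It can be much larger than $\{g_x(t,x)\}$, because $g_x$ need not be continuous in $t$. Can it be replaced by $g_x$?

The answer depends on the purpose of the conditions. As a test of optimality they remain valid after the replacement (Proposition 3.1). But since the work of Warga [13], maximum principles have also served to exclude gaps, by the rule that there is none if a minimizer is *normal*, that is, if its cost multiplier cannot vanish. Our main result, Theorem 4.1, is an example in which the replacement destroys this rule. The example defeats every proper contraction of $\operatorname{co}\bar\partial_xg$ toward $g_x$. Theorem 4.2 is a matching positive result: for data continuously differentiable in $x$, the rule holds if $\operatorname{co}\bar\partial_xg$ is used during jumps and $g_x$ everywhere else, including on the singular continuous part of $\mu$.

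For impulsive problems the rule was proved by Motta, Rampazzo, and Vinter [7] for data of class $C^1$ in $(t,x)$. Fusco and Motta [4] allow data locally Lipschitz in $(t,x)$, and use the joint Clarke gradient in $(t,x)$ along the whole trajectory. These papers cover vector-valued impulses, and [4] covers state constraints; we treat neither. Our example shows that the $C^1$ hypothesis of [7] cannot be weakened to Lipschitz continuity together with differentiability everywhere. Theorem 4.2 requires neither Lipschitz dependence on time nor any enlargement of the derivative outside the jumps. The set separation criteria of [8], and their higher-order versions [5], [6], use approximating cones to the target. Their compatibility with Clarke cones is established in [5] under additional hypotheses on the target.

The closest precedent for the example is due to Bressan [1]. He found two sets meeting only at one point, although a Clarke cone to one and a Boltyanskii cone to the other are strongly transversal there. Sussmann [11] deduced that certain highly nonsmooth maximum principles fail with the Clarke normal cone. From these works we take the idea that a continuous surface can avoid a set which is transversal to it in the sense of Clarke. The additional difficulty here is that the target must be avoided by all conventional controls near a given impulse, however they mix different time scales.

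Costates are row vectors, and $\|\mu\|$ is the total variation norm. We write $N_C$ for the limiting normal cone, $\partial h$ for the limiting subdifferential, and $d_C$ for the distance to $C$; see [12]. Ekeland's principle [3] is used in the following form. If $F\ge0$ is continuous on a complete metric space $(X,\rho)$, then for each $\xi\in X$ and $\epsilon>0$ there is a point $\xi'$ which minimizes $F+\epsilon\rho(\cdot,\xi')$ and satisfies $\epsilon\rho(\xi,\xi')\le F(\xi)$.

## 2. Change of variables

We assume the following throughout.

**(H1)** $U$ is a Borel set, and $f(\cdot,x,\cdot)$ is Lebesgue $\times$ Borel measurable. There is $K\in L^1$, $K\ge1$, such that for $(t,u)\in U$ we have $|f(t,0,u)|\le K(t)$ and $f(t,\cdot,u)$ is $K(t)$-Lipschitz.

**(H2)** $g$ is continuous, and $g(t,\cdot)$ is Lipschitz with a constant $K_g$ independent of $t$.

**(H3)** $C$ is closed and $h$ is locally Lipschitz.

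These are the hypotheses of [10], together with an integrable bound on $f$. Where indicated we also assume:

**(H4)** $f(t,\cdot,u)$ and $g(t,\cdot)$ are continuously differentiable for each fixed $t$ and $u$.

We use the reparameterization that goes back to Rishel [9]. Given $\mu\ge0$, put $L=1+\|\mu\|$, $\eta(0)=0$, and

$$
\eta(t)=\frac{t+\mu([0,t])}{L}\quad(t>0),\qquad
\theta(s)=\sup\{t:\eta(t)\le s\},\qquad \gamma(s)=Ls-\theta(s).
$$

The functions $\theta,\gamma$ are nondecreasing and $L$-Lipschitz on $[0,1]$. They parameterize the completed graph of the distribution function of $\mu$. The map $\theta$ carries $\dot\theta\,ds$ to $dt$ and $\dot\gamma\,ds$ to $\mu$. Let $\Sigma$ be the union of the intervals $\theta^{-1}(\{t\})$ over the atoms $t$ of $\mu$. Outside $\Sigma$ we have $\eta(\theta(s))=s$.

The robust solution is $x=y\circ\eta$, where $y$ is the unique solution of

$$
\dot y=f(\theta,y,u(\theta))\dot\theta+g(\theta,y)\dot\gamma,\qquad y(0)=x(0). \tag{2.1}
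$$

If $\mu$ has no atoms, $x$ is the continuous solution of the state equation in integral form.

We say that processes $(x_j,u_j,\mu_j)$ *converge* to $(x,u,\mu)$ if

$$
x_j(0)\to x(0),\qquad \operatorname{meas}\{u_j\ne u\}\to0,\qquad \mu_j\to\mu\ \text{ weakly}^* .
$$

**Proposition 2.1** ([10, Proposition 2.1 and Lemma 5.2]). *For a convergent sequence of processes, $(\theta_j,\gamma_j,y_j)\to(\theta,\gamma,y)$ uniformly. Moreover, $x_j(t)\to x(t)$ for $t=0,1$ and for each $t$ which is not an atom of $\mu$.*

It follows that $\dot\gamma_j\to\dot\gamma$ weakly$^*$ in $L^\infty$. Weak$^*$ convergence of the measures also gives $\eta_j(t)\to\eta(t)$ outside the atoms of $\mu$.

## 3. Multipliers and normality

For a feasible process, consider these conditions on a number $\lambda\ge0$ and an absolutely continuous arc $q$, with $p=q\circ\eta$:

$$
(q(0),-q(1))\in\lambda\,\partial h(x(0),x(1))+N_C(x(0),x(1)), \tag{3.1}
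$$

$$
p(t)f(t,x(t),u(t))=\max_{u'\in U_t}p(t)f(t,x(t),u')\quad\text{a.e.}, \tag{3.2}
$$

$$
q\,g(\theta,y)\le0\ \text{ on }[0,1],\qquad q\,g(\theta,y)\dot\gamma=0\ \text{ a.e.} \tag{3.3}
$$

We first note that minimizers do not require the hybrid gradient. The argument is a routine freezing of the change of variables.

**Proposition 3.1.** *Under (H1)–(H3), every minimizer has a pair $(\lambda,q)\ne0$ satisfying (3.1)–(3.3) and*

$$
-\dot q\in q\,[D_xf(\theta,y,u(\theta))\dot\theta+D_xg(\theta,y)\dot\gamma]\quad\text{a.e.},
$$

*where $D_x$ is the Clarke Jacobian in $x$ with the other variables held fixed.*

*Proof.* Fix the functions $\theta,\eta$ of the minimizer, and consider the ordinary control system

$$
\dot y=f(\theta(s),y,\upsilon)\dot\theta(s)+g(\theta(s),y)m,\qquad (\upsilon,m)\in U_{\theta(s)}\times[0,2L].
$$

Where $\dot\theta=0$, omit the first term and set $\upsilon=0$.

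Given Borel controls $(\upsilon,m)$, let $\mu'$ be the image of $m\,ds$ under $\theta$, and let $u'=\upsilon\circ\eta$. The curve $(\theta(s),\int_0^sm)$ runs monotonically through the completed graph of $\mu'$. It therefore equals $(\theta',\gamma')\circ\varsigma$, where $(\theta',\gamma')$ corresponds to $\mu'$ and

$$
\varsigma(s)=\Big(\theta(s)+\int_0^sm\Big)\Big/(1+\|\mu'\|).
$$

If $y'$ solves (2.1) for $(u',\mu')$, then $y'\circ\varsigma$ solves the ordinary system. Hence every endpoint pair of that system is an endpoint pair of a process for $(P)$.

The controls $(u\circ\theta,\dot\gamma)$ are thus optimal for the ordinary problem with cost $h$ and endpoint set $C$. Its dynamics are measurable in $s$ and integrably Lipschitz in $y$. The nonsmooth maximum principle [12, Theorem 6.2.1] gives $(\lambda,q)\neq0$ satisfying (3.1), the stated inclusion, and maximization of the Hamiltonian. Maximization in $\upsilon$ gives (3.2). Since $0\le\dot\gamma<2L$ and $q\,g(\theta,y)$ is continuous, maximization in $m$ gives (3.3). ∎

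Now assume (H4). To measure how much of the hybrid gradient is used, set

$$
G_\kappa(t,x):=(1-\kappa)g_x(t,x)+\kappa\operatorname{co}\bar\partial_xg(t,x),\qquad 0\le\kappa\le1.
$$

These compact convex sets increase with $\kappa$.

**Definition 3.2.** A *$\kappa$-multiplier* is a pair $(\lambda,q)\ne0$ satisfying (3.1)–(3.3) and

$$
-\dot q=q\,[f_x(\theta,y,u(\theta))\dot\theta+A\dot\gamma]\quad\text{a.e.}, \tag{3.4}
$$

where $A$ is measurable, $A\in G_\kappa(\theta,y)$ a.e. on $\Sigma$, and $A=g_x(\theta,y)$ outside $\Sigma$. A feasible process is *$\kappa$-normal* if it has no $\kappa$-multiplier with $\lambda=0$.

For $\kappa=0$, (3.4) is the classical costate equation, and every minimizer has a $0$-multiplier. If $\mu$ has no atoms the definition does not depend on $\kappa$, and we simply say *normal*.

For data of class $C^1$ in $(t,x)$ and independent of $u$, treating time as a state variable yields one more condition [7, Theorem 3.1]. The multiplier can be chosen so that some absolutely continuous function $q_0$ satisfies, a.e. along $(\theta,y)$,

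$$
-\dot q_0=q\,[f_t\dot\theta+g_t\dot\gamma],\qquad q_0+qf\le0,\qquad (q_0+qf)\dot\theta=0. \tag{3.5}
$$

## 4. Main results

**Theorem 4.1.** *There is a problem $(P)$ satisfying (H1)–(H4), with $n=7$, linear cost, and no control $u$, which has the following properties.*

(i) *$f$ is autonomous and $C^\infty$. The function $g$ is Lipschitz and everywhere differentiable in $(t,x)$, and each $g(t,\cdot)$ is $C^\infty$. The set $C$ is semialgebraic.*

(ii) *There is a unique minimizer. Its measure is a single atom and its cost is $0$. The infimum over feasible conventional processes is $1$.*

(iii) *The minimizer is $\kappa$-normal for every $\kappa<1$. At its endpoints $N_C$ is a linear subspace, which coincides with both the proximal and the Clarke normal cone.*

(iv) *For $\kappa<1$, no $\kappa$-multiplier of the minimizer satisfies (3.5).*

**Theorem 4.2.** *Assume (H1)–(H4). Every $1$-normal feasible process is a limit of feasible conventional processes whose measures have continuous densities. In particular, there is no infimum gap if some minimizer is $1$-normal, or if some minimizer has an atomless measure and is $0$-normal.*

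Thus, under (H1)–(H4), the statement "a $\kappa$-normal minimizer excludes a gap" is true precisely when $\kappa=1$.

Theorem 4.1(iv) also limits the necessary conditions themselves. Condition (3.5) cannot be added to Proposition 3.1, even when the dynamics are Lipschitz and all the derivatives in it exist. This is an impulsive counterpart of the phenomenon in [11].

The proof of Theorem 4.2 depends on (H4). We do not know whether the hybrid gradient can be dropped on the singular continuous part of $\mu$ when the data are only Lipschitz in $x$.

## 5. Proof of Theorem 4.1

We begin with the target. For $\zeta=(\delta,z)\in\mathbb R\times\mathbb R^2$, let

$$
\Omega(\zeta)=\{\omega\in\mathbb R^2:\ |\omega|=1,\ \ \big|z-|z|\omega\big|\ge|z|-|\delta|\},
$$

$$
T=\{(\zeta,|\zeta|^2\omega):\ \zeta\in\mathbb R^3,\ \omega\in\Omega(\zeta)\}\subset\mathbb R^3\times\mathbb R^2.
$$

If $|z|\le|\delta|$, then $\Omega(\zeta)$ is the whole unit circle. Otherwise an open arc centered at $z/|z|$ is missing. The set $T$ is closed and semialgebraic.

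**Lemma 5.1.** *$N_T(0)=\{0\}\times\mathbb R^2$, and each of its elements is a proximal normal.*

*Proof.* We claim that there is a constant $L_1$ with the following property. If $\zeta\ne0$, $\omega\in\Omega(\zeta)$, and $\zeta'$ is sufficiently near $\zeta$, then some $\omega'\in\Omega(\zeta')$ satisfies

$$
|\omega'-\omega|\le L_1|\zeta'-\zeta|/|\zeta|.
$$

If $|z|<|\delta|$, take $\omega'=\omega$. Otherwise $|z|\ge|\zeta|/\sqrt2$. For $z\ne0$, the set $\Omega(\zeta)$ consists of the unit vectors whose angle with $z$ is at least

$$
\vartheta(\zeta)=2\arcsin\big(\tfrac12(1-|\delta|/|z|)^+\big)\le\pi/3 .
$$

Both $\vartheta$ and $z/|z|$ are homogeneous of degree zero and locally Lipschitz on $\{z\ne0\}$. Their local Lipschitz constants are therefore $O(1/|\zeta|)$, uniformly on $\{|z|\ge|\zeta|/\sqrt2\}$. So the angle between $\omega$ and $z'$ falls short of $\vartheta(\zeta')$ by at most $L_1|\zeta'-\zeta|/|\zeta|$. Rotating $\omega$ away from $z'$ by the shortfall proves the claim.

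Consequently, for every $(\zeta,w)\in T$ and every $\zeta'$ near $\zeta$, there is $(\zeta',w')\in T$ with

$$
|w'-w|\le(L_1+2)|\zeta|\,|\zeta'-\zeta|+|\zeta'-\zeta|^2 .
$$

This also holds at $\zeta=0$. If $(\pi,\pi')$ is a proximal normal at $(\zeta,w)$, taking $\zeta'=\zeta+\epsilon\pi$ and letting $\epsilon\downarrow0$ gives $|\pi|\le(L_1+2)|\zeta||\pi'|$. Hence $N_T(0)\subset\{0\}\times\mathbb R^2$.

Conversely, $\pi'\cdot w\le|\pi'||\zeta|^2$ on $T$, so every $(0,\pi')$ is a proximal normal at $0$. ∎

**The problem.** Choose $C^\infty$ functions on $\mathbb R$ as follows:

- $\alpha$ is positive on $(0,1)$, zero elsewhere, and has integral $1$;
- $\chi$ is nonincreasing, equal to $1$ on $(-\infty,3]$, and equal to $0$ on $[4,\infty)$;
- $\phi$ has compact support, $\phi(0)=1$, $\phi(1/2)=-1$, and $\phi(r)=(2-r)^2$ on $[1,3]$.

For $v\in\mathbb R^2$ put $\Gamma(0,v)=0$, and $\Gamma(t,v)=\chi(|v|/t^2)v$ if $t>0$. The state is $x=(r,\delta,v,z,c)$, with $v,z\in\mathbb R^2$ and the other components scalar. The dynamics are

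$$
dr=d\mu,\qquad d\delta=t^2\alpha(r)\,d\mu,\qquad dv=0,\qquad dz=\alpha(r-1)\Gamma(t,v)\,d\mu,\qquad dc=\phi(r)\,dt.
$$

We minimize $c(1)$ subject to

$$
r(0)=\delta(0)=c(0)=0,\qquad z(0)=0,
$$

$$
r(1)\in\{0,2\},\qquad \big(\delta(1),\,z(1),\,v(1)-z(1)\big)\in T.
$$

The initial value of $v$ is free.

The first unit of mass produces a displacement $\delta$. The second copies $v$ into $z$, provided $v$ is small. Since the second unit is spent no earlier than the first, the copying always works on a scale larger than $\delta$.

**Proof of (i).** For $t>0$, with $\varrho=|v|/t^2$,

$$
\Gamma_v=\chi(\varrho)\,\mathrm{Id}+\varrho\chi'(\varrho)\frac{vv^T}{|v|^2},\qquad \Gamma_t=-2\varrho\chi'(\varrho)\frac vt . \tag{5.1}
$$

The terms containing $\chi'$ vanish unless $3\le\varrho\le4$. Both derivatives are therefore bounded, and $|\Gamma|\le4t^2$. So $g$ is smooth with bounded first derivatives for $0<t\le1$, and $g(t,x)=(1,0,0,0,0)+O(t^2)$ uniformly in $x$. It follows that $g$ is Lipschitz, and is differentiable with zero derivative at every point $(0,x)$. The other assertions of (i), and (H1)–(H4), are now immediate.

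**Proof of (ii).** A feasible process has $\|\mu\|\in\{0,2\}$. For $\mu=0$ there is exactly one, with $v=0$, and its cost is $\phi(0)=1$.

Take a feasible process with $\|\mu\|=2$. In (2.1) the $r$-component equals $\gamma$. Choose $s_*$ with $\gamma(s_*)=1$, and put $t_*=\theta(s_*)$. The final values of $\delta$ and $z$ are

$$
\delta=\int_0^{s_*}\theta^2\alpha(\gamma)\dot\gamma\,ds\le t_*^2,\qquad
z=\int_{s_*}^1\alpha(\gamma-1)\Gamma(\theta,v)\dot\gamma\,ds=\tau v \tag{5.2}
$$

for some $\tau\in[0,1]$.

Suppose that $\delta>0$, so that $t_*>0$. Put $w=v-z$. Feasibility gives $|w|=\delta^2+|z|^2>0$ and $\omega:=w/|w|\in\Omega(\delta,z)$. Since $z$ and $w$ are nonnegative multiples of $v$, we have $z=|z|\omega$. The definition of $\Omega$ then forces $|z|\le\delta$. As $\delta\le1$,

$$
|v|=|z|+|w|\le\delta+2\delta^2\le3t_*^2 .
$$

But $\theta\ge t_*$ on $[s_*,1]$, so $\Gamma(\theta,v)=v$ there. By (5.2), $z=v$, which contradicts $|w|>0$.

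Hence $\delta=0$. Since $\alpha>0$ on $(0,1)$, the first formula in (5.2) gives $\mu(\{0\})\ge1$. In particular the process is not conventional, so the conventional infimum is $1$.

Moreover $1\le r(t)\le2$ for $t>0$, and the cost is $\int_0^1(2-r(t))^2dt$. This is nonnegative, and vanishes only when all the mass is at $t=0$. For that measure $\delta=0$ and $z=0$, and the process is feasible exactly when $v=0$. This proves (ii).

**Proof of (iii).** Near the minimizing endpoint pair, $C$ is the image of the product of $T$ and an affine space under a linear isomorphism. Lemma 5.1 gives the assertion about $N_C$. It also shows that (3.1) is equivalent to

$$
q_v(0)=0,\qquad q_\delta(1)=0,\qquad q_v(1)=-q_z(1),\qquad q_c(1)=-\lambda. \tag{5.3}
$$

For the minimizer, $\Sigma=[0,2/3]$, and on this interval $\theta=0$ and $r=\gamma=3s$. On $(2/3,1]$ we have $\dot\gamma=0$ and $r=2$. Since $\phi'(2)=0$, the costate is constant there.

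As $t\downarrow0$, every block of $g_x$ tends uniformly to zero, except the derivative of the $z$-component with respect to $v$. By (5.1), $\Gamma_v$ is symmetric and $\Gamma_v\le\mathrm{Id}$ as a quadratic form. These properties survive limits and convex combinations. Also $g_x(0,x)=0$. Hence on $\Sigma$ the only possibly nonzero block of $A(s)$ is the $(z,v)$ block, and it has the form

$$
\kappa\,\alpha(3s-1)M(s),\qquad M(s)=M(s)^T\le\mathrm{Id}.
$$

Thus $q_r,q_\delta,q_z,q_c$ are constant. Integrating the equation for $q_v$ and using (5.3), we obtain

$$
q_z(\mathrm{Id}-\kappa\bar M)=0,\qquad \bar M:=\int_0^{2/3}3\alpha(3s-1)M(s)\,ds\le\mathrm{Id}.
$$

For $\kappa<1$ the matrix $\mathrm{Id}-\kappa\bar M$ is positive definite. So $q_z=0$, and then $q_v\equiv0$. Condition (3.3) on $\Sigma$ gives $q_r=0$. Therefore

$$
q\equiv(0,0,0,0,-\lambda), \tag{5.4}
$$

and nontriviality requires $\lambda>0$.

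**Proof of (iv).** We have $f_t=0$ and $g_t(0,\cdot)=0$, so a function $q_0$ satisfying (3.5) is constant. By (5.4), $qf=-\lambda\phi(r)$. This vanishes on $(2/3,1]$, where $\dot\theta>0$, and so $q_0=0$. But $qf=\lambda>0$ at $s=1/6$. The inequality in (3.5) therefore fails on an interval. ∎

For $\kappa=1$, the choices $M\equiv\mathrm{Id}$ and $q_z\ne0$ give a multiplier with $\lambda=0$, as Theorem 4.2 requires.

## 6. Proof of Theorem 4.2

Let $(\bar x,\bar u,\bar\mu)$ be feasible and $1$-normal. We first remove the atoms, by approximation and Ekeland's principle as in [10], leaving the rest of the measure in place. Approximating the singular continuous part in the same way would introduce the hybrid gradient there as well. Instead, we move to a generic feasible process and replace its measure, one short interval at a time, without changing the endpoints.

**Step 1. Linearization.** Let $X$ be the set of quadruples $\xi=(a,u,\nu,b)$, where $a\in\mathbb R^n$, $u$ is a measurable selection of $U_t$ (modulo null sets), $\nu\ge0$ is an atomless measure, and $b\ge0$ is a continuous function. It is complete for the metric

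$$
\rho(\xi,\xi')=|a-a'|+\int_{\{u\ne u'\}}K\,dt+\|\nu-\nu'\|+\|b-b'\|_\infty .
$$

The point $\xi$ represents the process with initial state $a$, control $u$, and measure $\mu_\xi=\nu+b\,dt$. Write $x_\xi$ for its trajectory, and put

$$
e(\xi)=x_\xi(1),\qquad \Delta(\xi)=d_C(a,e(\xi)),\qquad \mathcal F=\{\xi:\Delta(\xi)=0\}.
$$

Let $\Phi_\xi$ solve

$$
\Phi(t)=\mathrm{Id}+\int_t^1\Phi\,[f_x(\tau,x_\xi,u)\,d\tau+g_x(\tau,x_\xi)\,d\mu_\xi]. \tag{6.1}
$$

**Lemma 6.1.** *In the supremum norm, $x_\xi$ is locally Lipschitz in $\xi$ and $\Phi_\xi$ is continuous in $\xi$. As $\xi$ and $\xi'$ tend to a common limit,*

$$
\begin{aligned}
e(\xi')-e(\xi)={}&\Phi_\xi(0)(a'-a)+\int\Phi_\xi\,[f(t,x_\xi,u')-f(t,x_\xi,u)]\,dt\\
&+\int\Phi_\xi\, g(t,x_\xi)\,d(\mu_{\xi'}-\mu_\xi)+o(\rho(\xi,\xi')).
\end{aligned}\tag{6.2}
$$

*Proof.* The Lipschitz property follows from Gronwall's inequality. Put $x^\sigma=x_\xi+\sigma(x_{\xi'}-x_\xi)$, and define $\Phi_{\xi,\xi'}$ by (6.1) with the bracket replaced by the matrix measure

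$$
\Big(\int_0^1f_x(t,x^\sigma,u')\,d\sigma\Big)dt+\Big(\int_0^1g_x(t,x^\sigma)\,d\sigma\Big)d\mu_{\xi'} .
$$

The product rule for $\Phi_{\xi,\xi'}(x_{\xi'}-x_\xi)$ gives (6.2) without remainder and with $\Phi_{\xi,\xi'}$ in place of $\Phi_\xi$.

The matrix measure is continuous in $(\xi,\xi')$ in total variation. This follows from (H4) and dominated convergence with respect to $dt$ and the limiting measure; continuity of $g_x$ in $t$ is not needed. By Gronwall's inequality, $\Phi_{\xi,\xi'}$ is continuous in $(\xi,\xi')$. Since $\Phi_{\xi,\xi}=\Phi_\xi$, the lemma follows. ∎

Suppose $\Delta(\xi)>0$, and let $c$ be a point of $C$ nearest to $(a,e(\xi))$. Put

$$
(n_0,n_1)=\frac{(a,e(\xi))-c}{\Delta(\xi)}\in N_C(c),\qquad p=-n_1\Phi_\xi .
$$

**Lemma 6.2.** *If $\xi$ minimizes $\Delta+\epsilon\rho(\cdot,\xi)$ with respect to $(a,u)$, then*

$$
|p(0)-n_0|\le\epsilon,\qquad \int p\,[f(t,x_\xi,u')-f(t,x_\xi,u)]\,dt\le\epsilon\|K\|_{L^1}\ \text{ for all controls }u'. \tag{6.3}
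$$

*If it minimizes with respect to $\nu$, then $p\,g(t,x_\xi)\le\epsilon$ for all $t$, and $\int p\,g(t,x_\xi)\,d\nu\ge-\epsilon\|\nu\|$. If it minimizes with respect to $b$ and $\min b>0$, then $\int|p\,g(t,x_\xi)|\,dt\le\epsilon$.*

*Proof.* For each competitor $\xi'$, the inequality $\Delta(\xi')\le|(a',e(\xi'))-c|$ gives

$$
-\epsilon\rho(\xi,\xi')\le n_0(a'-a)+n_1(e(\xi')-e(\xi))+o(\rho(\xi,\xi')).
$$

Insert (6.2). Varying $a$ gives the first inequality. Replacing $u$ by $u'$ on arbitrary sets of small measure gives $p[f(t,x_\xi,u')-f(t,x_\xi,u)]\le\epsilon K$ a.e., and hence the second.

For $\nu$, add small multiples of uniform distributions on short intervals, or multiply $\nu$ by $1-s$ with $s\downarrow0$. For $b$, add small multiples of arbitrary continuous functions. ∎

**Step 2. Removal of the atoms.** Let $\bar\mu_c$ be the atomless part of $\bar\mu$. Form $\sigma_j$ by spreading the mass of each atom $t$ uniformly over $[t-1/j,t+1/j]\cap[0,1]$. Put

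$$
\bar\xi_j=(\bar x(0),\,\bar u,\,\bar\mu_c+\sigma_j,\,1/j).
$$

These processes converge to $(\bar x,\bar u,\bar\mu)$, so $\Delta(\bar\xi_j)\to0$.

**Lemma 6.3.** *For large $j$ there are normal points $\xi_j\in\mathcal F$, with $b$-component $1/j$, such that $\rho(\xi_j,\bar\xi_j)\to0$.*

*Proof.* Choose positive $\epsilon_j\to0$ with $\Delta(\bar\xi_j)\le\epsilon_j^2$. Ekeland's principle on the slice $\{b=1/j\}$ gives a point $\xi_j$, within $\epsilon_j$ of $\bar\xi_j$, which minimizes $\Delta+\epsilon_j\rho(\cdot,\xi_j)$ on that slice. Denote its process by $(x_j,u_j,\mu_j)$. These processes also converge to $(\bar x,\bar u,\bar\mu)$.

Suppose that infinitely many $\xi_j$ are infeasible, or feasible but not normal. Use Lemma 6.2 in the first case and a normalized multiplier with $\lambda=0$ in the second. In either case we obtain unit vectors $(n_{0j},n_{1j})\in N_C(c_j)$, where $c_j\to(\bar x(0),\bar x(1))$. The arcs $p_j=-n_{1j}\Phi_{\xi_j}$ satisfy (6.3) with $\epsilon=\epsilon_j$, and

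$$
p_j\,g(t,x_j)\le\epsilon_j\ \text{ for all }t,\qquad \liminf_j\int p_j\,g(t,x_j)\,d\mu_j\ge0 . \tag{6.4}
$$

Let $\eta,\theta,\gamma,y,\Sigma$ refer to $(\bar x,\bar u,\bar\mu)$. The arcs $q_j=p_j\circ\theta_j$ solve $-\dot q_j=q_jB_j$, where

$$
B_j=f_x(\theta_j,y_j,u_j(\theta_j))\dot\theta_j+g_x(\theta_j,y_j)\dot\gamma_j .
$$

We have $|B_j|\le K(\theta_j)\dot\theta_j+K_g\dot\gamma_j$, and $\theta_j,\gamma_j$ are uniformly Lipschitz. So the $q_j$ are bounded and equicontinuous, and a subsequence converges uniformly to some $q$.

The vector $(q(0),-q(1))$ is a unit vector in $N_C(\bar x(0),\bar x(1))$. Proposition 2.1 and (6.4) give (3.3). Since $p_j=q_j\circ\eta_j\to q\circ\eta$ a.e., (6.3) gives the integrated form of (3.2). The pointwise form follows by measurable selection.

It remains to identify the limit of $B_j$. Let $\omega_j$ be the image of $\sigma_j$ under $\eta_j$. Since $\|\mu_j-\bar\mu_c-\sigma_j\|\to0$, for continuous $\varphi$ we have

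$$
\int\varphi B_j\,ds=\int\varphi(\eta_j)\,[f_x(t,x_j,u_j)\,dt+g_x(t,x_j)\,d\bar\mu_c]+\int\varphi\, g_x(\theta_j,y_j)\,d\omega_j+o(1).
$$

Neither $dt$ nor $\bar\mu_c$ charges the atoms of $\bar\mu$. By dominated convergence, the first integral on the right tends to

$$
\int_{[0,1]\setminus\Sigma}\varphi\,[f_x(\theta,y,\bar u(\theta))\dot\theta+g_x(\theta,y)\dot\gamma]\,ds .
$$

The same decomposition of $\int\varphi\dot\gamma_j\,ds$ shows that $\omega_j\to1_\Sigma\dot\gamma\,ds$ weakly$^*$.

Consider the images of $\omega_j$ under $s\mapsto(s,g_x(\theta_j(s),y_j(s)))$. They are bounded measures on a fixed compact set, so a subsequence has a weak$^*$ limit. Its first marginal is $1_\Sigma\dot\gamma\,ds$. By uniform convergence of $(\theta_j,y_j)$, each point $(s,A)$ of its support satisfies $A\in\bar\partial_xg(\theta(s),y(s))$.

Disintegrate this limit with respect to $s$, and let $A(s)$ be the barycenter. Then $A(s)\in G_1(\theta(s),y(s))$ a.e. on $\Sigma$, and

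$$
\int\varphi\, g_x(\theta_j,y_j)\,d\omega_j\to\int_\Sigma\varphi A\dot\gamma\,ds .
$$

We can now pass to the limit in $-\dot q_j=q_jB_j$ in the sense of distributions. This shows that $q$ is absolutely continuous and satisfies (3.4) with $\kappa=1$. So $(0,q)$ is a $1$-multiplier, a contradiction. ∎

**Step 3. An error bound.** Fix one of the points given by Lemma 6.3, and call it $\xi^*$.

**Lemma 6.4.** *There are a constant $M$ and an open neighborhood $O$ of $\xi^*$, on which $\min b>0$, with the following property. For each $\xi\in O$ there is $\xi'\in\mathcal F$, with the same $\nu$-component as $\xi$, such that $\rho(\xi,\xi')\le M\Delta(\xi)$.*

*Proof.* Otherwise there are points $\xi_i\to\xi^*$ for which the conclusion fails with $M=i$. Apply Ekeland's principle at $\xi_i$, keeping $\nu$ fixed, with $\epsilon_i=\max\{1/i,\Delta(\xi_i)^{1/2}\}$. The resulting point satisfies

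$$
\rho(\xi_i,\xi_i')\le\min\{i\Delta(\xi_i),\,\Delta(\xi_i)^{1/2}\}.
$$

Hence $\xi_i'$ is infeasible and $\xi_i'\to\xi^*$.

By Lemmas 6.1 and 6.2, a subsequence of the associated arcs converges uniformly to an arc $p=p(1)\Phi_{\xi^*}$. The pair $(p(0),-p(1))$ is a unit limiting normal to $C$ at the endpoints of $\xi^*$, condition (3.2) holds, and $p\,g(t,x_{\xi^*})\equiv0$. After reparameterization this contradicts the normality of $\xi^*$. ∎

**Step 4. A generic feasible point.** Put $\psi_\xi(t)=\Phi_\xi(t)g(t,x_\xi(t))$, a continuous function of $(t,\xi)$. For an interval $I$, let

$$
V_I(\xi)=\operatorname{span}\{\psi_\xi(t):t\in I\}.
$$

Let $\mathcal I$ be the countable family of nonempty, relatively open subintervals of $[0,1]$ with rational endpoints.

Each function $\dim V_I$ is lower semicontinuous and takes finitely many values. Its restriction to $\mathcal F$ is therefore locally constant on a dense, relatively open subset of $\mathcal F$. Since $\mathcal F$ is complete, Baire's theorem gives a point

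$$
\xi_0=(a_0,u_0,\nu_0,b_0)\in\mathcal F\cap O,
$$

as close to $\xi^*$ as we wish, at which $\dim V_I|_{\mathcal F}$ is locally constant for every $I\in\mathcal I$.

An *increment* is a pair $k=(\nu',b')$, consisting of a signed atomless measure and a continuous function. Its norm is $\|\nu'\|+\|b'\|_\infty$, and $\xi+k$ is obtained by adding it to the last two components of $\xi$. It is *carried by $I$* if both components vanish outside $I$. Put

$$
\Lambda_\xi k=\int\psi_\xi\,(d\nu'+b'\,dt).
$$

By Lemma 6.1, for $\xi,\xi+k\in X$,

$$
e(\xi+k)-e(\xi)=\Lambda_\xi k+o(\|k\|) \tag{6.5}
$$

as $k\to0$ and $\xi$ tends to a fixed point of $X$.

For a nondegenerate interval $I$, the map $\Lambda_{\xi_0}$ sends the increments $(0,b')$ carried by $I$ onto $V_I(\xi_0)$. Indeed, a covector annihilating their images annihilates $\psi_{\xi_0}$ on $I$. Let $H_I$ be a linear right inverse taking values among these increments.

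The next lemma is a constant rank theorem in which the rank is known to be constant only on the closed set $\mathcal F$. The error bound compensates for this, through a polygonal argument of the kind used for Nagumo's invariance theorem.

**Lemma 6.5.** *Let $I\in\mathcal I$, and let $P$ be the orthogonal projection onto $V=V_I(\xi_0)$. There is $\epsilon_I>0$ such that, whenever $k$ is carried by $I$, $\|k\|<\epsilon_I$, and $\xi_0+k\in X$,*

$$
Pe(\xi_0+k)=Pe(\xi_0)\quad\Longrightarrow\quad e(\xi_0+k)=e(\xi_0).
$$

*Proof.* Write $H=H_I$ and $k=(\nu',b')$. There is an open neighborhood $O'\subset O$ of $\xi_0$ such that, for $\xi\in O'\cap\mathcal F$, the maps $\Lambda_\xi$ are uniformly bounded and

$$
\dim V_I(\xi)=\dim V,\qquad |\Lambda_\xi H\beta|\ge|\beta|/2\quad(\beta\in V).
$$

Thus $\Lambda_\xi H$ maps $V$ onto $V_I(\xi)$, which contains $\Lambda_\xi k$. For each such $\xi$ there is therefore $\beta'\in V$ with

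$$
\Lambda_\xi(k+H\beta')=0,\qquad |\beta'|\le M'\|k\|, \tag{6.6}
$$

where $M'$ is independent of $\xi$ and $k$.

For $\epsilon>0$, let $Q$ be the set of triples $(\tau,\beta,\xi)\in[0,1]\times V\times\mathcal F$ such that $\xi$ has $\nu$-component $\nu_0+\tau\nu'$ and

$$
|\beta|\le M'\|k\|\tau,\qquad \rho(\xi,\,\xi_0+\tau k+H\beta)\le\epsilon\tau,\qquad |e(\xi)-e(\xi_0)|\le\epsilon\tau .
$$

We have $\nu_0+\tau\nu'\ge0$ by convexity, and $\min b_0>0$. So for small $\|k\|$ and $\epsilon$, the points $\xi_0+\tau k+H\beta$ belong to $X$, and all the points $\xi$ occurring in $Q$ belong to $O'$. The set $Q$ is complete in the sum metric and contains $(0,0,\xi_0)$.

Take $(\tau,\beta,\xi)\in Q$ with $\tau<1$, and choose $\beta'$ as in (6.6). For small $s>0$ the point $\xi_s=\xi+s(k+H\beta')$ lies in $O$. By (6.5), $e(\xi_s)=e(\xi)+o(s)$, and so $\Delta(\xi_s)=o(s)$. Lemma 6.4 gives $\xi_s'\in\mathcal F$, with the same $\nu$-component as $\xi_s$, such that $\rho(\xi_s,\xi_s')=o(s)$.

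The map $e$ is locally Lipschitz, and $\rho$ is unchanged when the same increment is added to both arguments. Hence

$$
(\tau+s,\ \beta+s\beta',\ \xi_s')\in Q\quad\text{for all small }s>0 .
$$

For small $s$ this triple is within $Ns$ of $(\tau,\beta,\xi)$, where

$$
N=2+(1+M'+M'\|H\|)\|k\|.
$$

Apply Ekeland's principle to $1-\tau$ on $Q$, with slope $1/(2N)$. The resulting point admits no such move, so it has $\tau=1$.

Now let $\epsilon\downarrow0$ and take a convergent subsequence of the corresponding vectors $\beta$. We obtain $\beta\in V$ with

$$
|\beta|\le M'\|k\|,\qquad e(\xi_0+k+H\beta)=e(\xi_0).
$$

If $\|k\|$ is small, (6.5) and the continuity of $\Lambda_\xi$ give

$$
e(\xi_0)-e(\xi_0+k)=e(\xi_0+k+H\beta)-e(\xi_0+k)=\beta+R,\qquad |R|\le|\beta|/2 .
$$

If $P$ annihilates the left side, then $\beta=-PR$. This forces $\beta=0$ and $R=0$. ∎

**Step 5. Replacement of the measure.** Fix $\epsilon\in(0,1)$. For each $t\in[0,1]$, choose $I_t\in\mathcal I$ containing $t$ for which $\dim V_{I_t}(\xi_0)$ is least. Then

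$$
V_J(\xi_0)=V_{I_t}(\xi_0) \tag{6.7}
$$

for every interval $J\subset I_t$ which is a neighborhood of $t$ in $[0,1]$. Since $\nu_0$ has no atoms, there is an open interval $W_t$ centered at $t$, of length less than $\epsilon$, such that

$$
W_t\cap[0,1]\subset I_t,\qquad 3\nu_0(W_t)<\epsilon_{I_t}.
$$

Take a minimal finite subcover of $[0,1]$, with centers $t_1<\dots<t_l$. Consecutive intervals overlap, and we can choose a division point in each set $W_{t_i}\cap W_{t_{i+1}}\cap(t_i,t_{i+1})$. This partitions $[0,1]$ into intervals $J$, each contained in some $W_{t_i}$ and forming a neighborhood of $t_i$ in $[0,1]$.

Fix such a $J$, with its associated interval $I=I_{t_i}$, space $V$, and projection $P$. If $\nu_0(J)=0$, put $k_J=0$. Otherwise note that $H_J$ is defined on all of $V$, by (6.7). By (6.5) there is $\varrho>0$ such that, for $\beta\in V$ with $|\beta|\le\varrho$,

$$
\|H_J\beta\|\le\min\{\epsilon\nu_0(J),\,\min b_0\},\qquad |e(\xi_0+H_J\beta)-e(\xi_0)-\beta|\le\varrho/2 .
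$$

Choose continuous functions $m_i\ge0$, supported in the interior of $J$ and of integral $\nu_0(J)$, such that $m_i\,dt\to\nu_0|_J$ weakly$^*$. Put $k_i=(m_i\,dt-\nu_0|_J,\,0)$. Proposition 2.1, applied along convergent sequences of $\beta$, shows that

$$
e(\xi_0+k_i+H_J\beta)\to e(\xi_0+H_J\beta)\quad\text{uniformly for }|\beta|\le\varrho .
$$

For large $i$, therefore, the continuous map

$$
\beta\mapsto\beta-P\,[e(\xi_0+k_i+H_J\beta)-e(\xi_0)]
$$

sends this ball of $V$ into itself. By Brouwer's theorem it has a fixed point $\beta$. The increment $k_J=k_i+H_J\beta$ is carried by $J$ and satisfies

$$
\|k_J\|\le3\nu_0(J)<\epsilon_I,\qquad Pe(\xi_0+k_J)=Pe(\xi_0).
$$

Lemma 6.5 now gives $e(\xi_0+k_J)=e(\xi_0)$.

The trajectories of $\xi_0+k_J$ and $\xi_0$ agree to the left of $J$ by forward uniqueness, and to the right of $J$ by backward uniqueness. The modified arcs can thus be concatenated. It follows that

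$$
\hat\xi=\xi_0+\sum_Jk_J
$$

has the same endpoints as $\xi_0$, and so is feasible. Its measure has a nonnegative continuous density. If $\varphi$ is continuous with modulus of continuity $\operatorname{osc}_\varphi$, then

$$
\Big|\int\varphi\,d(\mu_{\hat\xi}-\mu_{\xi_0})\Big|\le\|\nu_0\|\,\big(\operatorname{osc}_\varphi(\epsilon)+\epsilon\|\varphi\|_\infty\big).
$$

Finally, carry out Steps 3–5 for each point $\xi^*=\xi_j$ of Lemma 6.3, with $\rho(\xi_0,\xi_j)<1/j$ and $\epsilon=1/j$. The masses $\|\nu_0\|$ remain bounded, so the resulting feasible conventional processes converge to $(\bar x,\bar u,\bar\mu)$. By Proposition 2.1 their costs converge as well. This proves the theorem, since $0$-normality and $1$-normality coincide for atomless measures. ∎
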